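# Unified Conformalized Multiple Testing: A Counting Proof of FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized multiple testing selects test samples of interest with a distribution-free bound on the false discovery rate (FDR). Huo, Wu, Zou and Ren (2025) showed that this bound survives arbitrary reuse of the data in the score, provided that full permutation p-values are followed by a randomised pruning step. We prove their theorem by finite counting, under the same assumption and with all three conclusions. Pruning sees each uniform variable only through an integer, so the FDR contribution of a null hypothesis is the expected mean entry of a finite table. Few rows of this table are non-zero, and each row sums to at most one. The proof needs no auxiliary lemma, no leave-one-out run of the Benjamini–Hochberg procedure and no earlier FDR theorem. The same count shows that sampled permutations can replace full permutation.

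## 1 Introduction

Conformal p-values turn the output of a black-box model into discoveries with finite-sample error control. They are used, for instance, to flag outliers in a batch of new observations and to shortlist candidates for costly follow-up.

Consider pairs $(X_i,Y_i)$ with covariate $X_i\in\mathcal X$ and label $Y_i\in\{0,1\}$. The indices fall into a labelled null set $\mathcal L_0$, a labelled non-null set $\mathcal L_1$, and a test set $\mathcal U$ of size $m$ whose labels are hidden. For each $j\in\mathcal U$ we test $Y_j=0$ against $Y_j=1$. Write $\mathcal H_0=\{j\in\mathcal U:Y_j=0\}$ and $\mathcal H_1=\mathcal U\setminus\mathcal H_0$. Given $\alpha\in(0,1)$, the aim is a rejection set $\mathcal R\subseteq\mathcal U$ with

$$
\mathrm{FDR}=\sum_{j\in\mathcal U}\mathbb E\left[\frac{\mathbb I\{j\in\mathcal R,\ Y_j=0\}}{1\vee|\mathcal R|}\right]\le\alpha .
$$

We call the $j$-th summand the *contribution* of $j$.

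Bates et al. (2023) met this aim by training a score on separate null data and applying the BH procedure (Benjamini and Hochberg, 1995). Marandon et al. (2024) let the score learn from the test data, and Liang et al. (2024) let it learn from labelled non-nulls. The Enhanced COnformal Testing (ECOT) procedure of Huo et al. (2025) allows any score built from all the data.

The proof of the ECOT guarantee joins two arguments. The first conditions on an unordered sample to validate each p-value. The second, taken from conditional calibration (Fithian and Lei, 2022), handles pruning by comparison with a hypothetical BH run. Can a single elementary count do the work of both?

### 1.1 Preview of contributions

ECOT attaches to hypothesis $j$ a p-value $p_j$, a positive integer $r_j$ and a uniform variable $\varepsilon_j$. Our starting point is that $\varepsilon_j$ matters only through the *ticket*

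$$
K_j=\lceil\varepsilon_jr_j\rceil\in\{1,\dots,r_j\}.
$$

The permutations of the data and the possible tickets then index the rows and columns of a finite table. This gives two results.

- **(i) A counting proof of the ECOT theorem.** At most a fraction $\alpha r_j/m$ of the rows are non-zero, and each row has $r_j$ entries with sum at most one. The mean entry is therefore at most $\alpha/m$, which gives the FDR bound. Ties and arbitrary scores need no special treatment.
- **(ii) Two variants from the same table.** Changing the columns covers pruning with one shared uniform variable. Changing the rows gives exact FDR control with $B$ sampled permutations per hypothesis, for any $B\ge1$.

### 1.2 Related work

Randomised pruning is due to Fithian and Lei (2022). Their proof rests on a leave-one-out lemma: setting a rejected input of a step-up procedure to zero leaves the output unchanged. Jin and Candès (2023) and Bai and Jin (2024) developed pruning for conformal selection. Bai and Ramdas (2026, Remark 4.3) identify it with the randomised e-BH procedures of Xu and Ramdas (2023), and it can also be analysed as BH with e-value weights (Ignatiadis et al., 2024). Ramdas (2026) uses bounds on individual contributions to enlarge the rejection sets of many procedures, including ECOT.

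Both of our inequalities have classical antecedents. The count of non-zero rows is the usual rank argument for permutation tests; see Harrison (2012) and Hemerik and Goeman (2018). The row-sum bound is a finite case of Lemma 3.2(i) of Blanchard and Roquain (2008), and the idea of looking at the last value that leads to rejection comes from that work. The invariance of $r_j$ is the observation of Huo et al. (2025). What we add is the reduction to tickets and the resulting double count. None of the cited results is assumed in our proofs.

### 1.3 Organisation of the paper

Section 2 states the procedure and the theorem and describes the table. Section 3 gives the two variants, and Section 4 concludes. Appendix A compares the argument with existing proofs. Appendix B contains the proofs, with the complete proof of the main theorem in Section B.1.

## 2 Counting view of conformalized multiple testing

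Let $X$ be the ordered tuple of all covariates, and fix a calibration set $\mathcal C\subseteq\mathcal L_0$. Let $\Omega_j$ be the group of permutations of the indices that move only elements of $\mathcal C\cup\{j\}$, and put $X_\sigma=(X_{\sigma(i)})_i$.

Recall that BH at level $\beta$, applied to $q$ numbers, rejects those at most $\beta N/q$. Here $N$ is the largest $s\in\{0,\dots,q\}$ such that at least $s$ of the numbers are at most $\beta s/q$. ECOT has three steps.

- **Score construction.** For each $j\in\mathcal U$, an arbitrary measurable rule produces a real-valued score $S^{(j)}(\cdot)=S^{(j)}(\cdot\,;X)$. Refitting on permuted data gives $S^{(j)}_\sigma(\cdot)=S^{(j)}(\cdot\,;X_\sigma)$. The rule may use the observed labels, which are determined by the index sets. Any independent training seed is held fixed.

- **P-value computation.** Set
$$
p_j=\frac1{|\Omega_j|}\sum_{\sigma\in\Omega_j}\mathbb I\{S^{(j)}(X_j)\le S^{(j)}_\sigma(X_{\sigma(j)})\}.\tag{1}
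$$

- **Testing procedure.** Set $\tilde p^{(j)}_j=0$. For $\ell\in\mathcal U\setminus\{j\}$, let $\tilde S^{(j)}(X_\ell)$ be the median of $S^{(j)}_\sigma(X_\ell)$ over $\sigma\in\Omega_j$, and set
$$
\tilde p^{(j)}_\ell=\frac1{|\Omega_j|}\sum_{\sigma\in\Omega_j}\mathbb I\{\tilde S^{(j)}(X_\ell)\le S^{(j)}_\sigma(X_{\sigma(j)})\}.\tag{2}
$$
Let $r_j$ be the number of rejections made by BH at level $\alpha$ on $(\tilde p^{(j)}_\ell)_{\ell\in\mathcal U}$. Then $r_j\ge1$, since $\tilde p_j^{(j)}=0$. Put
$$
\mathcal R^{\rm init}=\{j\in\mathcal U:p_j\le\alpha r_j/m\}.
$$
If $r_j\le|\mathcal R^{\rm init}|$ for all $j\in\mathcal R^{\rm init}$, return $\mathcal R=\mathcal R^{\rm init}$. Otherwise, return the output $\mathcal R$ of BH at level $1$ on $(\varepsilon_jr_j/|\mathcal R^{\rm init}|)_{j\in\mathcal R^{\rm init}}$. The variables $(\varepsilon_j)_{j\in\mathcal U}$ are i.i.d. $U(0,1)$ and independent of the data.

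Let $\Psi_j$ record the unordered multiset $\{X_i:i\in\mathcal C\cup\{j\}\}$, all other covariates in order, and the observed labels. Thus $\Psi_j$ is $X$ known up to a permutation in $\Omega_j$. As usual, a measurable function of $X$ is $\Psi_j$-measurable exactly when it is invariant under $\Omega_j$.

**Assumption 1 (Data exchangeability).** Given the remaining data $\big((X_i,Y_i):i\in\mathcal L_1\cup\mathcal H_1\cup(\mathcal L_0\setminus\mathcal C)\big)$, the covariates $(X_i:i\in\mathcal C\cup\mathcal H_0)$ are exchangeable.

**Theorem 1** (Huo et al., 2025, Theorem 1). *Under Assumption 1, the following hold.*

*(i) For every $j\in\mathcal U$ and $t\in[0,1]$, $\ \Pr(p_j\le t\mid Y_j=0,\Psi_j)\le t$.*

*(ii) For every $j\in\mathcal U$, given $Y_j=0$, the values $(\tilde p^{(j)}_\ell)_{\ell\in\mathcal U}$ are $\Psi_j$-measurable.*

*(iii) The output of ECOT satisfies $\mathrm{FDR}\le\alpha\,\mathbb E[|\mathcal H_0|/m]\le\alpha$.*

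The three parts correspond to three features of one table. Fix $j$, the data and the other uniform variables. In row $\sigma$ and column $k$, write the value of $\mathbb I\{j\in\mathcal R\}/(1\vee|\mathcal R|)$ when the data are permuted by $\sigma$ and $j$ holds ticket $k$.

The count behind (i) limits the number of non-zero rows. The invariance in (ii) gives all rows the same length. For (iii), a row whose last non-zero entry is in column $k$ has all its entries at most $1/k$, so it sums to at most one.

**Example 1 (One row).** Suppose that $r_j=5$, and that $\mathcal R^{\rm init}$ consists of $j$ and three other hypotheses with tickets $2$, $3$ and $6$. If $j$ holds ticket $1$, $2$ or $3$, it is one of three rejections. Otherwise nothing is rejected. The row is $(\tfrac13,\tfrac13,\tfrac13,0,0)$.

**Remark 1.** The proof of (iii) uses nothing about $r_j$ except that it is a positive integer invariant under $\Omega_j$.

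## 3 Extensions by changing the table

### 3.1 Shared pruning variable

Jin and Candès (2023) proposed pruning with one uniform variable for all hypotheses, and proved its validity in their setting. The tickets then move together, which does not affect the count.

**Proposition 3.1.** *Under Assumption 1, Theorem 1(iii) remains true if all $\varepsilon_\ell$ equal a single $U(0,1)$ variable $\varepsilon$ that is independent of the data.*

### 3.2 Sampled permutations

For a general score, ECOT needs $m(|\mathcal C|+1)!$ model fits. Huo et al. (2025) point out that sampling the permutations breaks Theorem 1(ii), so their theorem does not cover a Monte Carlo version. However, the table only needs $r_j$ to agree across the rows that are actually used.

Fix $B\ge1$. For each $j$, form a list consisting of the identity and $B$ uniform draws from $\Omega_j$. All draws are independent of each other, of the data and of the pruning variables. *Sampled ECOT* uses this list, with multiplicities, in place of $\Omega_j$ in (1), in (2) and in the median. It needs at most $m(B+1)$ fits.

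**Proposition 3.2.** *Under Assumption 1, sampled ECOT satisfies $\mathrm{FDR}\le\alpha\,\mathbb E[|\mathcal H_0|/m]$ for every $B\ge1$.*

## 4 Concluding Remarks

We end with two limitations. First, the reduction to tickets uses the integrality of $r_j$. This always holds for ECOT, whereas general conditional calibration also permits real-valued estimates of the number of rejections. Second, Proposition 3.2 concerns validity only. Sampled p-values cannot fall below $1/(B+1)$, and it remains to study how large $B$ must be to retain the power of full permutation.

## Appendix A. Comparison with existing proofs

We know of three existing routes to Theorem 1(iii). Each uses a separate result to bound the contribution of $j$ by $\mathbb E[\mathbb I\{j\in\mathcal R^{\rm init},Y_j=0\}/r_j]$. Each then bounds this expectation by conditioning on $\Psi_j$.

**Leave-one-out.** Huo et al. (2025), following Fithian and Lei (2022), introduce a second pruning run with $\varepsilon_j=0$. They need the lemma that the two runs have the same size whenever $j$ is rejected. Our proof has no such run and never shows that two rejection counts are equal.

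**E-values.** With $e_j=m\,\mathbb I\{j\in\mathcal R^{\rm init}\}/(\alpha r_j)$, pruning is BH at level $\alpha$ on the ratios $\varepsilon_j/e_j$. One can then cite Ignatiadis et al. (2024) or Xu and Ramdas (2023). This moves the work into the FDR theorem for weighted BH, or into the e-BH theorem together with stochastic rounding.

**Dependency control.** Blanchard and Roquain (2008) prove that $\mathbb E[\mathbb I\{U\le cg(U)\}/g(U)]\le c$ for super-uniform $U$, positive non-increasing $g$ and $c>0$. Applying this to $U=\varepsilon_j$ is the route closest to ours. Their inequality is proved through a supremum and a limit. After the reduction to tickets, all that remains of it is that $k$ numbers, each at most $1/k$, sum to at most one.

In addition, the proof below uses no quantiles and never computes the conditional law of the data given $\Psi_j$. Exchangeability enters only through the averaging identity (B.1).

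## Appendix B. Technical details

### B.1 Proof of Theorem 1

Fix $j\in\mathcal U$ and write $\Omega=\Omega_j$. Regard $p_j$, $\tilde p^{(j)}_\ell$ and $r_j$ as functions of the covariate tuple $x$. Put $T(x)=S^{(j)}(x_j;x)$, so that $T(X_\sigma)=S^{(j)}_\sigma(X_{\sigma(j)})$. Since $(x_\tau)_\sigma=x_{\tau\sigma}$, replacing $x$ by $x_\tau$ with $\tau\in\Omega$ only reorders the list $(x_\sigma)_{\sigma\in\Omega}$.

When $Y_j=0$, every $\sigma\in\Omega$ moves only indices in $\mathcal C\cup\mathcal H_0$. By Assumption 1, $X_\sigma$ and $X$ therefore have the same law on this event. Hence, for measurable $f\ge0$,

$$
\mathbb E\big[\mathbb I\{Y_j=0\}f(X)\big]=\mathbb E\Big[\mathbb I\{Y_j=0\}\,\frac1{|\Omega|}\sum_{\sigma\in\Omega}f(X_\sigma)\Big].\tag{B.1}
$$

**(i) Validity of the p-value.** For every $x$ and $t\ge0$,

$$
\#\{\sigma\in\Omega:p_j(x_\sigma)\le t\}\le t|\Omega|.\tag{B.2}
$$

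Indeed, if this set is non-empty, take a member $\tau$ with the smallest $T(x_\tau)$. The set is then contained in $\{\sigma:T(x_\sigma)\ge T(x_\tau)\}$, which has $|\Omega|\,p_j(x_\tau)\le t|\Omega|$ elements.

For any $\Omega$-invariant measurable set $A$, apply (B.1) and (B.2) to $f(x)=\mathbb I\{p_j(x)\le t,\ x\in A\}$. This gives $\Pr(p_j\le t,X\in A,Y_j=0)\le t\Pr(X\in A,Y_j=0)$, which is (i).

**(ii) Invariance of the modified p-values.** Let $\ell\in\mathcal U\setminus\{j\}$. Replacing $x$ by $x_\tau$ fixes $x_\ell$ and reorders $(x_\sigma)_{\sigma\in\Omega}$, so it changes neither the median nor the sum in (2). Also, $\tilde p^{(j)}_j$ is constant. This proves (ii) and shows that $r_j(x_\tau)=r_j(x)$.

**(iii) FDR control.** Put $K_\ell=\lceil\varepsilon_\ell r_\ell\rceil$. For an integer $s$, the comparison $\varepsilon_\ell r_\ell\le s$ made by the pruning step is the same as $K_\ell\le s$. Thus

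$$
\mathcal R=\{\ell\in\mathcal R^{\rm init}:K_\ell\le N\},\qquad N=\max\big\{s\in\{0,\dots,m\}:\#\{\ell\in\mathcal R^{\rm init}:K_\ell\le s\}\ge s\big\}.\tag{B.3}
$$

This also holds when pruning is skipped, since then $K_\ell\le r_\ell\le|\mathcal R^{\rm init}|$ for all $\ell\in\mathcal R^{\rm init}$. By (B.3), $|\mathcal R|\ge N$, and lowering tickets cannot decrease $N$.

Hold $(\varepsilon_\ell)_{\ell\ne j}$ fixed; these variables are independent of the data and of $\varepsilon_j$. Let $a(x,k)$ be the value of $\mathbb I\{j\in\mathcal R\}/(1\vee|\mathcal R|)$ when $X=x$ and $K_j=k$. Given the data, $K_j$ is uniform on $\{1,\dots,r_j\}$. By (B.1) and the invariance of $r_j$, the contribution of $j$ equals

$$
\mathbb E\Big[\mathbb I\{Y_j=0\}\,\frac1{|\Omega|\,r_j}\sum_{\sigma\in\Omega}\sum_{k=1}^{r_j}a(X_\sigma,k)\Big].\tag{B.4}
$$

Consider the table with entry $a(X_\sigma,k)$ in row $\sigma$ and column $k$.

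- *At most $\alpha r_j|\Omega|/m$ rows are non-zero.* Such a row requires $p_j(X_\sigma)\le\alpha r_j/m$, so (B.2) applies.
- *Each row sums to at most one.* Suppose its last non-zero entry is in column $k$. With ticket $k$, hypothesis $j$ is rejected, so $N\ge k$. Hence $|\mathcal R|\ge N\ge k$ for this ticket and for every smaller one. The first $k$ entries are thus at most $1/k$ each, and the rest are zero.

The double sum in (B.4) is therefore at most $\alpha r_j|\Omega|/m$, so (B.4) is at most $(\alpha/m)\Pr(Y_j=0)$. Averaging over $(\varepsilon_\ell)_{\ell\ne j}$ and summing over $j$ proves (iii). $\qquad\blacksquare$

### B.2 Proof of Proposition 3.1

Fix $j$ and put $V=K_j-\varepsilon r_j$. Given the data, $K_j$ and $V$ are independent and uniform on $\{1,\dots,r_j\}$ and $[0,1)$, respectively. In particular, $V$ is independent of the data.

Repeat part (iii) of Section B.1, holding $V$ fixed in place of $(\varepsilon_\ell)_{\ell\ne j}$. Identity (B.4) and the count of non-zero rows are unchanged. In column $k$, hypothesis $\ell$ holds the ticket $\lceil(k-V)r_\ell/r_j\rceil$. Lowering $k$ raises no ticket and so cannot decrease $N$. Each row therefore still sums to at most one. $\qquad\blacksquare$

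### B.3 Proof of Proposition 3.2

Fix $j$ with $\Pr(Y_j=0)>0$, and hold fixed the pruning variables and sampled permutations of all $\ell\ne j$. Let $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_B$ be the list for $j$, and put $Z_b=X_{\sigma_b}$.

Given $Y_j=0$, the sequence $(Z_0,\dots,Z_B)$ is exchangeable. We recall the standard argument (Hemerik and Goeman, 2018). For an independent uniform $\tau\in\Omega_j$, replacing $X$ by $X_\tau$ does not change the law of the sequence. The new sequence is $(X_{\tau\sigma_b})_{b=0}^B$, where $\tau\sigma_0,\dots,\tau\sigma_B$ are i.i.d. uniform and independent of the data.

The output $\mathcal R$ is a function of $(Z_0,\dots,Z_B)$ and $K_j$. Moreover, $r_j$ is a symmetric function of the sequence, because all $Z_b$ have the same coordinates in $\mathcal U\setminus\{j\}$. Form a table with $B+1$ rows and $r_j$ columns. Its entry $(b,k)$ is the value of $\mathbb I\{j\in\mathcal R\}/(1\vee|\mathcal R|)$ after swapping $Z_0$ with $Z_b$ and setting $K_j=k$. By exchangeability, the contribution of $j$ is the expectation of $\mathbb I\{Y_j=0\}$ times the mean entry.

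In row $b$, the p-value of $j$ is $\#\{c:T(Z_c)\ge T(Z_b)\}/(B+1)$. The argument for (B.2) shows that at most $\alpha r_j(B+1)/m$ rows are non-zero. Each row sums to at most one, exactly as in Section B.1. The mean entry is thus at most $\alpha/m$. Averaging over the variables held fixed and summing over $j$ completes the proof. $\qquad\blacksquare$
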